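# Amortizing Batched ReLU Evaluation Across Regions, With and Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

How much work must be repeated when the inputs of a batch lie in different linear regions of a ReLU network? For depth $L$, width $d$ and $N$ hidden units, the regional amortization theorem evaluates $B$ inputs in $R$ regions in $O(BN+RLd^3+Bd^2)$ operations, provided their activation patterns are supplied. We replace the charge of $Ld^3$ per region by $\tilde O(d^{\omega-1+\varepsilon})$ per flipped unit along a minimum spanning tree of the patterns. We then dispense with the supplied patterns. Every network is evaluated exactly on every batch in expected time $\tilde O((N+B+V)d^{\omega-1+\varepsilon})$, where $V$ measures the relative change of the pre-activations along the best spanning tree. For Gaussian networks, the number of flips can replace $V$ at a subpolynomial loss. These bounds can be polynomially below one operation per unit per input, which no layer-by-layer algorithm achieves even if $\omega=2$. An unconditional lower bound of $\Omega(Ld^\omega)$ matches the first term.

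## 1 Introduction

A ReLU network is affine on each set of inputs that share an activation pattern. Anonymous (2027), which we cite as [A], uses this to accelerate batches. Its main theorem (Theorem 3.1 there) forms one affine map for each occupied region. At uniform width the cost is
$$O(BN+RLd^3+Bd^2). \tag{1}$$
The patterns, called labels, must be given. Each region is also paid for in full, even if it differs from another in one unit.

The main competitor ignores regions and multiplies the whole batch through each layer. It is now known that $\omega\le 9/4$ (OpenAI, 2026). The rectangular extensions of that result (Uznański, 2026; Amanov et al., 2026) bring the layered cost to $BLd^{1+1/(4k)+o(1)}$ for $B=d^k$ and $k\ge1/2$. No further progress can take it below $BN$, the number of pre-activations it writes.

We share work between different regions, and we locate an input while skipping most of the layers.

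### 1.1 Our Results

Let $\mu=d^{\tau-1}$, where $d\times d$ matrices can be multiplied in $O(d^\tau)$ operations. Schoolbook multiplication gives $\mu=d^2$, and current bounds give $\mu=d^{5/4+\varepsilon}$. Let $H$ be the length of a minimum spanning tree of the batch's patterns in Hamming distance, so that $R-1\le H\le(R-1)N$. All our algorithms return exact outputs on every run.

**Theorem 1.1** (Amortization across regions; informal version of Theorem 3.4). *A labeled batch is evaluated in expected time $O(BN)+\tilde O((N+B+H)\mu)$, and never in more than (1). The term $BN$ disappears if the labels are given by their differences along the spanning tree.*

When the occupied regions are adjacent, the cost of a region thus falls from $Ld^3$ to $\tilde O(d^{5/4+\varepsilon})$.

Our main result needs no labels. Let $V$ be the length of a minimum spanning tree of the batch in the distance
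$$\rho(y,x)=\sum_u\frac{|h_u(x)-h_u(y)|}{|h_u(x)|+|h_u(y)|},$$
where $h_u$ is the pre-activation of hidden unit $u$. A flipped unit contributes $1$, and any other unit contributes its relative change.

**Theorem 1.2** (Evaluation without labels; informal version of Theorem 4.6). *For arbitrary weights and an arbitrary batch, in any order, the outputs and a compressed form of the patterns are computed in expected time $\tilde O((N+B+V)\mu)$.*

For random networks this brings the unlabeled cost down to the labeled one.

**Theorem 1.3** (Random networks; informal version of Theorems A.1 and A.3). *For a Gaussian network of depth $O(d)$ and a fixed batch of at most $2^d$ points with diameter $O(\sqrt d)$, with high probability the expected time without labels is $(N+B+H)\mu\,(BN)^{o(1)}$. At any depth, random biases with crossing rate $\nu$ give expected time $\tilde O((N+B+\nu N\cdot\mathrm{MST}(X))\mu)$, where $\mathrm{MST}(X)$ is the Euclidean spanning-tree length.*

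**Theorem 1.4** (Lower bounds; informal version of Theorem B.1 and Proposition B.2). *For $B\ge d$, evaluation needs $\Omega(Ld^\omega)$ operations, even with labels, $R=1$ and $V\le1$. Replacing $V$ by $H$ in Theorem 1.2 for all weights would solve Orthogonal Vectors in polylogarithmic dimension in near-linear time.*

**Table 1:** Operation counts at uniform width. The third row refers to the networks of [A, Proposition A.11] and a batch ordered along a path of length $\Lambda$.

| Setting | Earlier bound | This paper |
|---|---|---|
| Labels given | $O(BN+RLd^3+Bd^2)$ | $O(BN)+\tilde O((N+B+H)\mu)$ |
| No labels, $B=d^k$ | $BLd^{1+1/(4k)+o(1)}$ | $\tilde O((N+B+V)\mu)$ |
| No labels, random biases | $O(Bd^2)$ if $B=\Omega(N+N^3\nu\Lambda)$ | $\tilde O(B\mu)$ if $B\ge N+N\nu\Lambda$ |
| No labels, $L=d$, $B=d^2$, $V=\tilde O(B)$ | $d^{33/8+o(1)}$ | $d^{1+\omega+o(1)}\le d^{13/4+o(1)}$, optimal |

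### 1.2 Our Techniques

**A tree over the layers.** We store the composed map of each interval in a balanced tree of layers. A flip changes $O(\log L)$ of these maps, each by rank one. Processed in blocks, such changes cost $\mu$ each.

**Certificates that compose.** Each interval also stores a quadratic form that sums the squared relative changes of its pre-activations. If the form is small, a new input skips the interval. If it is large, the two inputs are far enough apart inside the interval to pay for opening it.

**Finding the spanning tree.** The distance $\rho$ is not known in advance. We insert the inputs in random order and attach each to a nearby earlier one by hashing. Hash values are never written out. Two are compared by running the network until they first differ.

### 1.3 Other Related Work

The closest work is [A], from which we take the problem and the regional maps. It uses spanning trees to count regions, and it certifies membership by the safe ball of Croce et al. (2019). Hinz & van de Geer (2020) update local affine data after a single flip. Hamming spanning trees accelerate matrix products in Björklund & Lingas (2001) and Anand et al. (2025).

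Several of our tools are known. Lemma 3.2 is a form of look-ahead in dynamic linear algebra (Sankowski & Mucha, 2010; van den Brand et al., 2019), and its masked block product also appears in chunked attention (Hua et al., 2022). The certificate is a Dikin ellipsoid (Dikin, 1967). Lazy multiplicative estimates and the detection of large changes on a tree come from interior-point methods (van den Brand et al., 2020; Dong et al., 2021). Coordinate sampling and sorting under a random coordinate order are due to Indyk & Motwani (1998) and Charikar (2002). Theorem B.1 adapts an argument that Saha et al. (2026) gave for transformers.

What we add is the composition of these certificates through a network whose pattern changes, and the search that makes their cost depend on the best spanning tree.

### 1.4 Discussion

The bounds count exact arithmetic operations, and we have not optimized their logarithmic factors. They gain when nearby inputs differ in few units. When the patterns are far apart, or when very large groups suit rectangular multiplication, the earlier algorithms with fast products can be preferable. Unequal widths are covered by zero padding, but the general bound of [A] can then be better for a narrow input layer.

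### 1.5 Open Problems

**Large batches.** For depth polynomial in $d$, our bounds are tight up to $d^{o(1)}$ when $B\ge d$ and $B+V=O(N)$. We do not determine the exact complexity beyond this range.

**Online evaluation.** The exponent $\tau-1$ uses the whole batch at once. We do not know the best cost when each output is due before the next input arrives.

### 1.6 Paper Organization

Section 2 sets notation. Section 3 treats labeled batches and Section 4 unlabeled ones. Appendix A analyzes random networks, and Appendix B proves the lower bounds.

## 2 Preliminaries

### 2.1 The Computational Model

As in [A], real arithmetic, comparisons and output have unit cost. So do index operations and drawing a uniform random real or index.

Fix $\tau\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\tau)$ operations, and put $\mu=d^{\tau-1}$. Every $\tau>\omega$ qualifies, and $\omega\le9/4$ over $\mathbb R$ (Amanov et al., 2026, Theorem 1.1). We assume $L,B\ge2$ and put $\lambda=\log_2(2BN)$. The notation $\tilde O$ hides a fixed power of $\lambda$.

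### 2.2 Networks and Distances

The network has $z_0=x$, $h_\ell=W_\ell z_{\ell-1}+b_\ell$, and $z_\ell=\sigma(h_\ell)$ for $\ell<L$. Here $W_\ell\in\mathbb R^{d\times d}$ and $\sigma(a)=\max(a,0)$. The output is $h_L$, and there are $N=(L-1)d$ hidden units.

Call $\hat z_\ell=(z_\ell,1)$ the *state*. A hidden unit $u=(\ell,j)$ has $h_u=w_u^\top\hat z_{\ell-1}$, where $w_u$ holds its weights and bias. Its pattern bit is $\pi_u=\mathbb 1(h_u>0)$. Define
$$\phi_u(y,x)=|\pi_u(x)-\pi_u(y)|,\qquad \rho_u(y,x)=\frac{|h_u(x)-h_u(y)|}{|h_u(x)|+|h_u(y)|}.$$
Throughout, $0/0=0$ and $a/0=\infty$ for $a>0$. For a quantity $D_u$ indexed by units, $D$ is its sum over all units and $D_{<\ell}$ is its sum over the layers before $\ell$. Thus $D_{<L}=D$.

Both the Hamming distance $\phi$ and the Canberra distance $\rho$ obey the triangle inequality. Indeed, $|a-b|/(|a|+|b|)$ equals $1$ when $a$ and $b$ have different signs in $\{-,0,+\}$. For equal nonzero signs it equals $\tanh(|\ln(a/b)|/2)$, and $\tanh$ is increasing and subadditive on $[0,\infty)$.

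Write $\mathrm{MST}_D$ for the length of a minimum spanning tree of the batch $X$ under $D$. Then $H=\mathrm{MST}_\phi\le V=\mathrm{MST}_\rho\le BN$.

A *sequence with $F$ changes* is a list of at most $2B$ arrays indexed by units. It is stored as its first array followed, in order, by the $F$ entries that differ from the preceding array.

## 3 Amortization Across Regions

### 3.1 Streams of Rank-One Changes

**Definition 3.1** (Stream). A *stream* $M$ consists of a square matrix $M(0)$ of order $d+1$ and a list of $|M|$ triples $(t_j,a_j,b_j)$, sorted by the positive integers $t_j$. Its value at time $t$ is $M(t)=M(0)+\sum_{t_j\le t}a_jb_j^\top$.

**Lemma 3.2** (Stream arithmetic).

*(i) Given $n$ queries $(t,v)$ sorted by $t$, all vectors $M(t)v$ are computed in $O((d+|M|+n)\mu)$ operations.*

*(ii) Streams for $M+M'$ and $MM'$ with at most $|M|+|M'|$ triples are computed in $O((d+|M|+|M'|)\mu)$ operations.*

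*Proof.* (i) Merge the triples and queries by time, putting triples first at ties. Cut the list into blocks of at most $d$ items. For a block, let $M^\circ$ be $M(0)$ plus the changes of all earlier blocks. Let $P,P',Z$ have as columns the block's vectors $a_j$, its vectors $b_j$, and its query vectors. Put $J_{jk}=1$ if triple $j$ precedes query $k$, and $J_{jk}=0$ otherwise. The answers are the columns of
$$M^\circ Z+P\big(J\circ(P'^\top Z)\big),$$
where $\circ$ is the entrywise product. The next block starts from $M^\circ+PP'^\top$. Each block costs $O(d^\tau)=O(d\mu)$.

(ii) For a sum, add the initial matrices and merge the lists. For a product, multiply the initial matrices. The change of the product at time $t$ is
$$\big(M(t)-M(t-1)\big)M'(t)+M(t-1)\big(M'(t)-M'(t-1)\big).$$
So a triple $(t,a,b)$ of $M$ becomes $(t,a,M'(t)^\top b)$, and a triple $(t,a,b)$ of $M'$ becomes $(t,M(t-1)a,b)$. A stream is transposed by transposing $M(0)$ and swapping each $a_j$ with $b_j$. Part (i) therefore supplies all the new vectors. □

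### 3.2 Maps and Forms on Intervals

Fix a balanced binary tree whose leaves are the hidden layers in order. We call its nodes *intervals*. For a pattern $p$ and coefficients $q\in\mathbb R^N$, define at a leaf
$$A_\ell=e_{d+1}e_{d+1}^\top+\sum_jp_{\ell j}e_jw_{\ell j}^\top,\qquad Q_\ell=\sum_jq_{\ell j}w_{\ell j}w_{\ell j}^\top,$$
where the $e_j$ are the standard basis vectors. If $I$ has left child $I'$ and right child $I''$, put
$$A_I=A_{I''}A_{I'},\qquad Q_I=Q_{I'}+A_{I'}^\top Q_{I''}A_{I'}. \tag{2}$$
Then $A_I$ carries the state of any input with pattern $p$ across $I$. If $I$ starts at layer $i$, induction gives
$$v^\top Q_Iv=\sum_{\ell\in I}\sum_jq_{\ell j}\big(w_{\ell j}^\top A_{\ell-1}\cdots A_iv\big)^2. \tag{3}$$

**Lemma 3.3** (Interval streams). *Given a sequence of pairs $(p,q)$ with $F$ changes, streams for all $A_I$ are built in $O((N+F\log L)\mu)$ operations and have $O(F\log L)$ triples in total. The same holds for all $Q_I$, with $\log^2L$ in place of $\log L$.*

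*Proof.* Time is position in the sequence, counted from $0$. A leaf costs $O(d\mu)$ to initialize, and each change adds one triple to each of its streams.

Let $F_I$ count the changes inside $I$, and apply Lemma 3.2(ii) to (2) from the leaves upward. This gives $|A_I|\le F_I$ and $|Q_I|\le|Q_{I'}|+|Q_{I''}|+2F_{I'}$, so $|Q_I|=O(F_I\log L)$. There are $O(L)$ intervals, and $\sum_IF_I=O(F\log L)$. □

### 3.3 Evaluating a Labeled Batch

**Theorem 3.4** (Amortization across regions).

*(i) Suppose the patterns are given as a sequence with $F$ changes, and each input points to a position holding its pattern. Then the batch is evaluated deterministically in $O((N+B+F\log L)\mu)$ operations. An Euler tour of a minimum spanning tree is such a sequence with $F=2H$.*

*(ii) If the patterns are given as bit strings, the batch is evaluated in expected time*
$$O\big(BN+(N+B+\min\{RN,\ H\lambda^3\})\,\mu\big).$$

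*Proof.* (i) Build the root's stream $A$ by Lemma 3.3. Sort the inputs by position with a counting sort, apply Lemma 3.2(i), and apply the output layer in blocks of $d$ inputs.

(ii) *Ordering.* Permute the units uniformly at random and radix sort the patterns, in $O(BN)$ operations. Let $F$ be the number of changes in the sorted sequence. For a power of two $k<2N$, say that a consecutive pair has class $k$ if its first difference is at a position in $(k/2,k]$. There are at most $\lambda$ classes.

The number of pairs of class $k$ is at most the number of distinct $k$-prefixes minus one. That is at most the number of edges of a fixed minimum spanning tree whose ends have different $k$-prefixes. Its expectation is therefore at most $Hk/N$.

For $k\ge2$, two patterns at distance more than $10\lambda N/k$ agree on the first $k/2$ positions with probability at most $e^{-5\lambda}$. For $k=1$ no such patterns exist. By a union bound, except with probability $1/(BN)$, every pair of class $k$ has distance at most $10\lambda N/k$, for all $k$. Since $F\le BN$ always, $\mathbb E F\le10\lambda^2H+1$.

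*Evaluation.* If $F\log L\le RN$, use (i). Otherwise form each regional map by $O(L)$ matrix products and apply it to its inputs in blocks of $d$. This costs $O((RN+B)\mu)$. □

Every run of (ii) costs $O(BN+(RN+B)\mu)$, which is within (1) because $\mu\le d^2$.

## 4 Evaluation Without Labels

We first show how to compare a new input with a known one at a cost governed by their distance. We then use these comparisons to grow a short spanning tree.

### 4.1 Records and the Interval Certificate

The search needs finer information than signs. A *threshold system* gives each unit a sorted set $T_u\ni0$ of at most $2B+1$ reals. Its *cells* are the points of $T_u$ and the open intervals they leave, numbered from left to right. A unit *separates* $y$ and $x$ if $h_u(y)$ and $h_u(x)$ lie in different cells. Define
$$g_u(y)=\operatorname{dist}(h_u(y),T_u),\qquad \psi_u(y,x)=\min\Big\{1,\frac{(h_u(x)-h_u(y))^2}{g_u(y)^2}\Big\}.$$
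The *plain* system has $T_u=\{0\}$, and we write $\psi^0$ for its $\psi$. From $|a|\le|a|+|b|\le2|a|+|a-b|$ we get
$$\rho_u\le\sqrt{\psi^0_u}\le3\rho_u,\qquad\text{hence}\qquad\psi_u^0\le3\rho_u. \tag{4}$$
Put $K=\lceil\log_2B\rceil$ and $\eta=1/(4K)$.

**Definition 4.1** (Records and tables). A *record* of $y$ of order $k\le K$ lists, for each unit, the cell of $h_u(y)$ and a number $m_u\ge0$ with $|g_u(y)-m_u|\le k\eta m_u$. Given this record, a unit is *quiet* for $(y,x)$ if $|h_u(x)-h_u(y)|\le\eta m_u$, and *loud* otherwise. A *table* for $S\subseteq X$ lists one record for each point of $S$ in a sequence, with repetitions allowed. Each point knows a position of its record.

A record determines the pattern, since $0\in T_u$. It also satisfies $\frac34m_u\le g_u(y)\le\frac54m_u$. Two consequences follow.

- **(Q1)** A quiet unit does not separate $y$ and $x$, and it has $|g_u(x)-m_u|\le(k+1)\eta m_u$.
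- **(Q2)** Every unit has $\psi_u\ge\frac12\min\{1,(h_u(x)-h_u(y))^2/m_u^2\}$. In particular, a loud unit has $\psi_u\ge\eta^2/2$.

We attach two forms to a record, both with $p=\pi(y)$. The form $Q_I$ uses $q_u=m_u^{-2}$ if $m_u>0$, and $q_u=0$ otherwise. The form $Q'_I$ uses $q_u=\mathbb 1(m_u=0)$.

**Lemma 4.2** (Interval certificate). *Let $v$ be the difference of the states of $x$ and $y$ on entering $I$. Say that $(y,x)$ passes $I$ if $v^\top Q_Iv\le\eta^2$ and $v^\top Q'_Iv=0$. If the pair passes, every unit of $I$ is quiet and $A_I$ carries both states across $I$. If it fails, then $\sum_{u\in I}\psi_u(y,x)\ge\eta^2/2$.*

*Proof.* Suppose the pair passes, and induct on the layers $\ell$ of $I$. If the earlier units of $I$ are quiet, the two patterns agree on them by (Q1). The term of (3) for a unit $u$ of layer $\ell$ is then $q_u(h_u(x)-h_u(y))^2$. All terms of (3) are nonnegative. So $u$ is quiet, by the first test if $m_u>0$ and by the second if $m_u=0$.

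Suppose the pair fails. If a unit of $I$ is loud, (Q2) gives the claim. Otherwise the patterns agree throughout $I$, and $v^\top Q'_Iv=0$. Hence
$$\eta^2<v^\top Q_Iv=\sum_{u\in I,\ m_u>0}\frac{(h_u(x)-h_u(y))^2}{m_u^2}.$$
Each term is at most $\eta^2<1$, so (Q2) again gives the claim. □

### 4.2 Scanning Pairs

For a set $U$ of units, the *stop layer* $\ell^*$ of a pair is the first layer in which a unit of $U$ separates it. If there is none, $\ell^*=L$.

**Lemma 4.3** (Scan). *Suppose we are given a table for $S$ with $F$ changes, a set $U$, and at most $B$ pairs $(y,x)\in S\times X$. For each pair we can find $\ell^*$ and all loud units in hidden layers up to $\ell^*$, together with their values $h_u(y)$, $h_u(x)$ and $m_u$. The total cost is*
$$\tilde O\Big(\Big(N+F+\sum_{(y,x)}\big(1+\psi_{<\ell^*}(y,x)\big)\Big)\mu\Big).$$

*Proof.* *Procedure.* Build the streams $A_I,Q_I,Q'_I$ by Lemma 3.3. Traverse the tree once, from left to right, starting with all pairs at the root. Each pair entering an interval carries its two exact states.

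At $I$, sort the entering pairs by the position of $y$ and test them together by Lemma 3.2(i). Pairs that pass are advanced by $A_I$. If $I$ is internal, the failing pairs enter its left child, and those that do not stop there go on to its right child.

At a leaf, compute the whole layer for both members of each failing pair, in blocks of $d$ pairs. Obtain the numbers $m_u$ by sweeping through that layer's changes, and find the cells by binary search. Report the loud units. Stop the pair if a unit of $U$ separates it, and otherwise apply the rectifier.

By Lemma 4.2 the states stay exact and no loud unit is skipped. Separating units are loud, so each pair stops at the right layer.

*Cost.* If $n_I$ pairs enter $I$, the work there is $\tilde O((d+F_I+n_I)\mu)$. Fix a pair and a level of the tree. Among the intervals of that level that the pair enters, at most one contains $\ell^*$. The others are disjoint and precede $\ell^*$. By Lemma 4.2, the pair fails at most $1+2\psi_{<\ell^*}/\eta^2$ of them. Each failure leads to at most two further entries. Summing over the $O(\log L)$ levels gives the bound. □

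**Lemma 4.4** (From a tree to a table). *Let a rooted tree on $S$ have depth at most $K$, and let $\Psi$ be the sum of $\psi(\text{parent},\text{child})$ over its edges. A table for $S$ with $O(\lambda^2\Psi)$ changes is computed in $\tilde O((N+|S|+\Psi)\mu)$ operations.*

*Proof.* One forward pass gives the root a record of order $0$, at cost $\tilde O(Nd)$.

Suppose the vertices of depth at most $k$ have a table of records of order $k$. Scan all edges to depth $k+1$ with $U=\emptyset$. A child takes its parent's record, with each loud unit overwritten by the child's exact cell and value $g_u$. By (Q1) this is a record of order $k+1$.

Store only the old and new values of the overwritten entries. By (Q2) an edge has at most $2\psi/\eta^2$ of them. An Euler tour of the processed part of the tree gives the next table, with at most $4\Psi/\eta^2$ changes. There are at most $K$ scans. □

### 4.3 Random Thresholds

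Signs do not detect large relative changes that keep the sign. Random thresholds do.

**Lemma 4.5** (Random thresholds). *From a plain table for $S$ with $F$ changes, we can draw a threshold system in $\tilde O(N+F)$ operations, independently across units, such that for all $y\in S$, $x\in X$ and $u$,*
$$\rho_u/7\le\Pr[u\text{ separates }y,x]\le24\rho_u,\qquad \mathbb E\,\psi_u(y,x)\le48\rho_u.$$

*Proof.* *Construction.* Read the positive values $m_u$ of the table in increasing order. Keep the first, and keep each later one that is at least twice the last kept. Call the kept set $C_u$, which has at most $B$ elements. Draw $\zeta_u$ uniformly from $[0,5]$ and put
$$T_u=\{0\}\cup\{\pm\zeta_uc:c\in C_u\}.$$

Write $a=h_u(y)$ and $b=h_u(x)$. If $a=0$, then $\rho_u$, $\psi_u$ and the indicator of separation all equal $\mathbb 1(b\ne0)$. By symmetry we may therefore assume $a>0$.

*Lower bound.* If $b\le0$, separation is certain, so let $b>0$. Some $c\in C_u$ has $c\le m_u<2c$ for the record of $y$. Since $\frac34m_u\le a\le\frac54m_u$, this gives $2a\le5c\le7a$. The interval between $a$ and $b$ thus meets $[0,5c]$ in length at least $\min(|a-b|,a)$. It contains $\zeta_uc$ with probability at least $\sqrt{\psi_u^0}/7\ge\rho_u/7$.

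*Upper bounds.* We claim that $\Pr[g_u(y)\le ta]\le8t$ for all $t>0$. This is trivial for $t>1/2$. For $t\le1/2$, the event requires $|\zeta_uc-a|\le ta$ for some $c\in C_u$ with $5c\ge a/2$. Each such $c$ contributes probability at most $2ta/(5c)$. These bounds start at no more than $4t$ and at least halve at each step, which proves the claim.

It follows that
$$\Pr[\psi_u\ge t^2]\le24\rho_u/t\qquad(0<t\le1). \tag{5}$$
This is immediate if $a=b$, and also if $\psi_u^0=1$, because then $\rho_u\ge1/3$. In the remaining case (4) gives $|a-b|\le3\rho_ua$, so the event forces $g_u(y)\le3\rho_ua/t$ and the claim applies.

Separation implies $\psi_u=1$, so (5) at $t=1$ bounds its probability. Finally, $\mathbb E\psi_u=\int_0^12t\Pr[\psi_u\ge t^2]\,dt\le48\rho_u$. □

### 4.4 Growing the Spanning Tree

The *$U$-key* of an input is its list of cell numbers at the units of $U$, in layer order. Let $r^*$ be the least power of two that is at least $N$.

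**Algorithm 1** TreeEval: evaluate an unlabeled batch

1. Shuffle the batch. Let $S_k$ be its first $\min(2^k,B)$ points. Start with the one-vertex tree on $S_0$.
2. For $k=0,\dots,K-1$:
   - (a) Compute a plain table for $S_k$ from the current tree.
   - (b) Draw thresholds by Lemma 4.5, and compute a table for $S_k$ under them.
   - (c) For each scale $r=1,2,4,\dots,r^*$:
     - Put each unit in $U$ independently with probability $1/r$. If $r=r^*$, take $U=\emptyset$ instead.
     - Sort $S_k$ lexicographically by $U$-key.
     - Binary search for the key of each unattached $x\in S_{k+1}\setminus S_k$. If some $y\in S_k$ has that key, make $x$ a child of $y$.
3. Compute a plain table from the final tree, and apply Theorem 3.4(i).

The *plain variant* omits step (b). To state its cost, call a batch *$\gamma$-tame*, for $\gamma\ge1$, if no hidden pre-activation vanishes on it and
$$\psi^0_{<\ell}(y,x)\le\gamma\big(1+\phi_{<\ell}(y,x)\big)\qquad\text{for all }x,y\in X,\ \ell\le L.$$

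**Theorem 4.6** (Evaluation without labels). *Both variants always return the exact outputs and a sequence containing all the patterns.*

*(i) For every network and batch, Algorithm 1 takes expected time $\tilde O((N+B+V)\mu)$.*

*(ii) On a $\gamma$-tame batch, the plain variant takes expected time $\tilde O((N+\gamma(B+H))\mu)$.*

*Neither variant needs to know $V$, $H$ or $\gamma$.*

*Proof.* *Correctness.* At scale $r^*$ all keys are empty, so every point is attached. The depth grows by at most one per round. Lemma 4.4 and Theorem 3.4(i) therefore apply whatever the random choices are.

*Sorting and searching.* To sort $S_k$, build a balanced binary tree over $U$. At each node, store the rank of the key restricted to that node's units, as a step function of the table position. This function has at most one step for each change at those units. It is obtained from the children's functions by merging their steps and sorting the resulting pairs of ranks. The total cost is $\tilde O(N+F+B)$, where $F$ counts the table's changes.

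All binary searches at one scale advance together, with one scan per step. If $\ell^*=L$, the two keys are equal. Otherwise the first separating unit of $U$ is among the reported loud units, and it decides the comparison. The algorithm thus makes $O(\lambda^3)$ calls to sorting and to Lemmas 4.3–4.5. Since $\psi\le N$ and $F\le2BN$, every run costs $\tilde O(BN\mu)$.

*A good event.* In case (i), put $D=\rho$ and $\gamma=96\lambda$. In case (ii), put $D=\phi$. Given the shuffle and the earlier rounds, the units separate a pair in $S_k\times X$ independently, with probabilities between $D_u/7$ and $24D_u$. In (i) this is Lemma 4.5. In (ii), separation is the deterministic event $\phi_u=1$.

We claim that, except with probability $1/(BN)$, in every round all pairs in $S_k\times X$ satisfy
$$\psi_{<\ell}\le\gamma(1+D_{<\ell})\quad\text{for every }\ell\text{ and each threshold system of that round}, \tag{6}$$
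$$D_{<\ell^*}\le63\lambda r\quad\text{at every scale }r. \tag{7}$$

For the plain system, (6) holds for all pairs of $X$, by (4) or by tameness. For the random system, $Y=\psi_{<\ell}$ is a sum of independent variables in $[0,1]$. Hence $\mathbb E2^Y\le e^{\mathbb EY}\le2^{96\rho_{<\ell}}$, and $\Pr[Y>96\rho_{<\ell}+9\lambda]\le2^{-9\lambda}$.

For (7), let $\ell_0\le L$ be the largest index with $D_{<\ell_0}\le63\lambda r$. If $\ell_0=L$, there is nothing to prove. Otherwise $r<r^*$, because $D\le N$. Each unit then lies in $U$ and separates the pair with probability at least $D_u/(7r)$, independently. The layers up to and including $\ell_0$ carry distance more than $63\lambda r$, so $\Pr[\ell^*>\ell_0]\le e^{-9\lambda}$.

A union bound over at most $B^2\lambda(L+\lambda)$ events proves the claim. The exceptional runs add $\tilde O(\mu)$ to the expected cost.

*Cost on the good event.* Let $r(x)$ be the scale at which $x$ is attached, and let $\Sigma=\sum_xr(x)\ge B-1$. The edge attaching $x$ has $\ell^*=L$, so by (7) its $D$-length is at most $63\lambda r(x)$. By (6), every use of Lemma 4.4 has $\Psi=\tilde O(\gamma\Sigma)$, and every table has $\tilde O(\gamma\Sigma)$ changes.

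By (6) and (7), each comparison in the search for $x$ has $\psi_{<\ell^*}=\tilde O(\gamma r(x))$. The whole run therefore costs $\tilde O((N+\gamma\Sigma)\mu)$.

*The expected sum of scales.* Fix the shuffle. Take $x\in S_{k+1}\setminus S_k$, and let $y\in S_k$ be nearest to it under $D$. If $r(x)=2r$, the keys of $x$ and $y$ differed at scale $r$. That has probability at most $24D(y,x)/r$. Summing over at most $\lambda$ scales gives
$$\mathbb E\,r(x)\le1+48\lambda D(x,S_k).$$

Now average over the shuffle, with $x$ the point in a fixed position of $S_{k+1}\setminus S_k$. Given the set $S_k\cup\{x\}$, the point $x$ is uniform in it. Shortcutting an Euler tour of the batch's minimum spanning tree gives a closed tour of this set of length at most $2\,\mathrm{MST}_D$. That length bounds the sum of the nearest-neighbor distances in the set. Hence
$$\mathbb E\,D(x,S_k)\le\frac{2\,\mathrm{MST}_D}{|S_k|+1}.$$
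A round adds at most $|S_k|$ points, and there are $K\le\lambda$ rounds. So $\mathbb E\Sigma\le B+96\lambda^2\,\mathrm{MST}_D$, which gives both bounds. □

## AI Use Statement

This paper, including its proofs, was written by Claude (Anthropic). It contains no experiments.

## References

A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

E. Anand, J. van den Brand, and R. McCarty. The structural complexity of matrix-vector multiplication. arXiv:2502.21240, 2025.

Anonymous [A]. The complexity of batched ReLU network evaluation. Submission to ICLR, 2027.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

A. Björklund and A. Lingas. Fast Boolean matrix multiplication for highly clustered data. *WADS*, 2001.

J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.

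J. van den Brand, D. Nanongkai, and T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. *FOCS*, 2019.

M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

F. Croce, M. Andriushchenko, and M. Hein. Provable robustness of ReLU networks via maximization of linear regions. *AISTATS*, 2019.

I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Doklady Akademii Nauk SSSR*, 174, 1967.

S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. *STOC*, 2021.

P. Hinz and S. van de Geer. Deep ReLU programming. arXiv:2011.14895, 2020.

W. Hua, Z. Dai, H. Liu, and Q. Le. Transformer quality in linear time. *ICML*, 2022.

P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

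B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

P. Sankowski and M. Mucha. Fast dynamic transitive closure with lookahead. *Algorithmica*, 56, 2010.

A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10, 1981.

V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973.

P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

## A The Average Case

In this appendix the batch is fixed before the network is drawn.

### A.1 Random Biases

Say that a random network has *crossing rate* $\nu$ if each hidden unit satisfies two conditions. First, given all other parameters, its bias has density at most a constant $\beta_u$. Second, $\beta_u\mathbb E|h_u(x)-h_u(y)|\le\nu\|x-y\|$ for all $x,y$.

For example, any fixed weights of spectral norm at most $1$, with independent biases of density at most $\beta$, have crossing rate $\beta$. The networks of [A, Proposition A.11] have crossing rate $\rho_{\mathrm m}/2$, where $\rho_{\mathrm m}$ is the margin constant given there. This follows by integrating that proposition's gradient bound along a segment.

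**Theorem A.1** (Random biases). *At crossing rate $\nu$, we have $\mathbb EV\le B+2\nu N\ln N\cdot\mathrm{MST}(X)$. Hence Algorithm 1 takes expected time $\tilde O((N+B+\nu N\cdot\mathrm{MST}(X))\mu)$.*

*Proof.* The difference $|h_u(x)-h_u(y)|$ does not depend on the bias of $u$. The event $\rho_u\ge t$ requires $|h_u(y)|\le|h_u(x)-h_u(y)|/t$. Conditioning on the other parameters gives $\Pr[\rho_u\ge t]\le2\nu\|x-y\|/t$. Integrating over $t\in[1/N,1]$ yields
$$\mathbb E\rho_u\le1/N+2\nu\|x-y\|\ln N.$$
Sum over the units and over the edges of a Euclidean minimum spanning tree, and apply Theorem 4.6(i). □

**Remark A.2** (Ordered batches). Suppose the batch comes in an order of length $\Lambda$ and $B\ge N+N\nu\Lambda$. Run the algorithm separately on blocks of $\Theta(N)$ consecutive inputs. Their spanning-tree lengths sum to at most $\Lambda$. The expected time is therefore $O(B\mu\log^{O(1)}(2N))$, with no factor $\log B$. The corresponding guarantee of [A, Corollary A.17] is $O(Bd^2)$ and requires $B=\Omega(N+N^3\rho_{\mathrm m}\Lambda)$.

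### A.2 Gaussian Networks Need No Labels

**Theorem A.3** (Gaussian networks). *Fix constants $s,C_0>0$. Let the weights be $\mathcal N(0,2/d)$ and the biases $\mathcal N(0,s^2)$, all independent. Suppose $L\le C_0d$, $B\le2^d$, and the batch has diameter at most $C_0\sqrt d$. With probability at least $1-1/(BN)$ over the network, the batch is $2^{O(\sqrt\lambda)}$-tame. On that event, the plain variant takes expected time $(N+B+H)\,\mu\,2^{O(\sqrt\lambda)}$.*

*Proof.* Almost surely no pre-activation vanishes. For bounded $d$ we may take $\gamma=N=O(1)$, so assume $d$ is large. Fix $x,y\in X$.

*Distances stay bounded.* Put $\Delta_\ell=\|z_\ell(x)-z_\ell(y)\|^2$. Once this is zero it stays zero. Otherwise, given the earlier layers, $\Delta_\ell/\Delta_{\ell-1}$ is the average of the $d$ independent variables
$$G_j=d\,\big(\sigma(a_j)-\sigma(b_j)\big)^2/\Delta_{\ell-1},$$
where $a_j$ and $b_j$ are the two pre-activations of unit $j$.

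Since $a_j-b_j$ is a centered normal of variance $2\Delta_{\ell-1}/d$, we have $0\le G_j\le2\chi^2$ for a standard normal $\chi$. The pair $(a_j,b_j)$ has the same law as its negative, and
$$(\sigma(a)-\sigma(b))^2+(\sigma(-a)-\sigma(-b))^2\le(a-b)^2.$$
Therefore $\mathbb EG_j\le1$. For $0\le t\le1/8$, Taylor's theorem gives $\mathbb Ee^{tG_j}\le e^{t+C_1t^2}$, where $C_1=2\mathbb E[\chi^4e^{\chi^2/4}]<\infty$.

Using $v^k\le e^{k(v-1)}$ layer by layer, we get $\mathbb E\Delta_\ell^k\le\Delta_0^ke^{C_0C_1k^2}$ for $0<k\le d/8$. We may take $k=\sqrt\lambda$, since $\lambda=O(d)$. By Markov's inequality, $\Delta_\ell\le\Delta_0e^{(C_0C_1+5)\sqrt\lambda}$ except with probability $e^{-5\lambda}$. So for a deterministic $\kappa=2^{O(\sqrt\lambda)}$, each layer violates
$$2\Delta_{\ell-1}/d\le\kappa^2s^2 \tag{8}$$
with probability at most $e^{-5\lambda}$.

*One unit.* Condition on the layers before $\ell$, and suppose (8) holds. Let $\alpha=(\sqrt{2/d}\,z_{\ell-1}(y),\,s)$, and define $\alpha'$ in the same way from $x$. Then $\|\alpha'-\alpha\|\le\kappa s$ and $\|\alpha\|\ge s$. A unit of layer $\ell$ has pre-activations $\langle\xi,\alpha\rangle$ and $\langle\xi,\alpha'\rangle$ for a standard Gaussian vector $\xi$. Hence $\mathbb E\phi_u=\theta/\pi$, where $\theta$ is the angle between $\alpha$ and $\alpha'$.

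Write $\alpha'-\alpha=t\alpha+v$ with $v\perp\alpha$, and put $\epsilon=\|v\|/\|\alpha\|$. Since $\|v\|=\|\alpha'\|\sin\theta$, we have $\epsilon\le(1+\kappa)\theta$. The last coordinate of $\alpha'-\alpha$ is zero, which gives $|t|\le\|v\|/s$. Also $|t|\le\kappa s/\|\alpha\|$. Multiplying these two bounds gives $t^2\le\kappa\epsilon$.

Now $\psi_u^0=\min\{1,(t+\epsilon C)^2\}$ for a standard Cauchy variable $C$. Since $\Pr[|C|>a]\le2/(\pi a)$,
$$\mathbb E\psi^0_u\le2t^2+\mathbb E\min\{1,2\epsilon^2C^2\}\le2\kappa\epsilon+2\epsilon\le\Gamma\,\mathbb E\phi_u,\qquad\Gamma=2\pi(1+\kappa)^2.$$

*All prefixes.* Put $Z_u=\psi^0_u/(4\Gamma)-\phi_u$ if the layer of $u$ satisfies (8), and $Z_u=0$ otherwise. In the first case
$$e^{Z_u}\le1-\phi_u/2+\psi_u^0/(2\Gamma).$$
So in both cases $e^{Z_u}$ has expectation at most $1$, given the earlier layers. The units of a layer are conditionally independent, and hence $\mathbb Ee^{Z_{<\ell}}\le1$. Markov's inequality gives $\Pr[Z_{<\ell}>5\lambda]\le e^{-5\lambda}$.

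Take a union bound over these events and the violations of (8), at most $2B^2L$ events over all pairs. Except with probability $1/(BN)$, every pair and every $\ell$ satisfy $\psi^0_{<\ell}\le4\Gamma(\phi_{<\ell}+5\lambda)$. The batch is then $20\Gamma\lambda$-tame, and Theorem 4.6(ii) applies. □

## B Lower Bounds

### B.1 The Cost of Depth

We use three classical results. The *nonscalar cost* of a straight-line program counts its multiplications and divisions, with linear operations free.

1. If a rational function has nonscalar cost $q$, then all its first partial derivatives together have nonscalar cost at most $3q$ (Baur & Strassen, 1983).
2. A bilinear map of nonscalar cost $q$ has tensor rank at most $2q$ (Strassen, 1973).
3. For $n\ge2$, the direct sum of $m$ products of $n\times n$ matrices has rank at least $mn^\omega$ (Schönhage, 1981).

**Theorem B.1** (The layers do not amortize). *Let $L\ge3$ and $B\ge d\ge6$. Every always-correct algorithm that takes the weights, the batch and the labels as input needs $\Omega(Ld^\omega)$ expected operations on some instance with $R=1$ and $V\le1$.*

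*Proof.* Put $n=\lfloor d/3\rfloor$ and $m=\lfloor L/3\rfloor$. For $j\le m$, take $n\times n$ matrices $P_j,P'_j,P''_j$ with entries in $[1,2]$. All biases are zero. The $j$-th group of three layers acts on $(a,b,c)\in(\mathbb R^n)^3$ by the successive assignments
$$b\leftarrow P_ja,\qquad b\leftarrow P'_jb,\qquad c\leftarrow c+P''_jb.$$
The weights act as the identity on all other coordinates and in all remaining layers.

Let $Y=\mathbf 1\mathbf 1^\top+\epsilon I$ be of order $n$, with $\epsilon=1/(BN)$. The inputs are $(y,y,y)$ for the columns $y$ of $Y$, padded with ones and repeated to fill the batch. Every pre-activation is positive, so $R=1$ and the labels are constant. Any two inputs agree entrywise within a factor $1+\epsilon$, and nonnegative matrices preserve this. Hence $\rho_u\le\epsilon$ and $V\le1$. The third blocks of the outputs form the matrix $(I+\sum_jP''_jP'_jP_j)Y$.

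Suppose the expected cost is at most $t$ on all these instances. By averaging, we can fix the random choices so that the algorithm is correct within $2t$ steps on a set of weights of positive measure. There are countably many computation paths, so one path is followed on a set of positive measure. That path is a straight-line program. Its outputs are rational functions that agree with the required polynomials on a set of positive measure, and hence identically.

Multiplying by the constant matrix $Y^{-1}$ and taking the trace are linear operations. So $\sum_j\operatorname{tr}(P''_jP'_jP_j)$ has nonscalar cost at most $2t$. Its derivatives in the entries of the $P''_j$ are the entries of the $m$ independent products $P'_jP_j$. Differentiate by result 1, then fix the $P''_j$ at generic constants. Results 2 and 3 give $mn^\omega\le12t$. □

At $B=d$, this answers a question left open in [A, Section 1.5]: the $L$ layer products cannot be amortized into fewer, up to a factor $d^{o(1)}$.

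### B.2 Flips Alone Do Not Govern Arbitrary Weights

Orthogonal Vectors asks whether two lists of $n$ vectors in $\{0,1\}^k$ contain an orthogonal pair, one vector from each list.

**Proposition B.2** (Reduction from Orthogonal Vectors). *Suppose an always-correct algorithm without labels takes expected time $(N+B)^{2-\varepsilon}d^{O(1)}$ whenever $R=1$, for some $0<\varepsilon<1$. Then Orthogonal Vectors is solved with bounded error in $n^{2-\varepsilon}k^{O(1)}$ operations in the same model.*

*Proof.* Let the first list be $a_1,\dots,a_n$. Take $d=k+2$ and $L=n+1$. On activations $(v,p,q)\in\mathbb R^k\times\mathbb R\times\mathbb R$, give layer $\ell\le n$ the pre-activation
$$\big(v,\ \tfrac12-\langle a_\ell,v-\mathbf 1\rangle,\ q+p\big).$$
The last layer returns $(v,0,q+p)$. For each vector $b$ of the second list, take the input $(b+\mathbf 1,0,1)$. Its last output coordinate is $1+\frac12|\{\ell:\langle a_\ell,b\rangle=0\}|$.

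If there is no orthogonal pair, the middle unit of every hidden layer is negative on all inputs, and all other hidden units are positive. So $R=1$ and $H=0$.

Run the algorithm for three times its bound. If it halts, read the answer from the outputs. Otherwise report that an orthogonal pair exists. By Markov's inequality the error probability is at most $1/3$. □

If the Orthogonal Vectors conjecture holds in this model, then Theorem 4.6(i) cannot hold with $H$ in place of $V$, and Theorem A.3 needs some hypothesis on the weights.
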